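# THE COST OF REMOVING FREE VARIABLES FROM A SPARSE SEMIDEFINITE PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free variables are usually removed from a semidefinite program by splitting, which destroys dual strict feasibility, or by elimination, which can destroy sparsity. We show that both losses can be avoided for a problem of order $n$ whose $p$ free variables have independent columns. One extra block of order about $\sqrt{2p}$ gives a sparse standard form that keeps strict feasibility, uniqueness and strict complementarity. When $p$ is proportional to $n$, this order is optimal up to a constant factor. There are problems with $O(n)$ nonzeros for which every exact semidefinite representation of order $n+\theta$, with $\theta$ below a small multiple of $n$, has $\Omega(n^2/(\theta+1)^2)$ nonzeros. For the same problems, whose feasible sets are unbounded, a representation of any order has $\Omega(n^2)$ nonzeros if it closely follows the central path, at the same parameter, for all objectives.

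AMS Mathematics Subject Classification: 90C22, 90C51, 52A20.

*Key words and phrases*: semidefinite optimization, free variables, sparsity, semidefinite lifts, central path.

## 1. Introduction

A semidefinite program (SDP) in standard form has a positive semidefinite matrix as its only variable:

$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0,$$

where $\mathcal AX=(\mathcal A_i\bullet X)_{i=1}^m$ and $X$ has order $n$. Interior point methods and their duality theory are usually developed for this form [14]. Applications such as polynomial optimization lead instead to

$$\min\ C\bullet X+g^\top z\quad\text{s.t.}\quad \mathcal AX+Gz=b,\quad X\succeq0, \tag{1}$$

with a free vector $z\in\mathbb R^p$. The dual is

$$\max\ b^\top y\quad\text{s.t.}\quad \mathcal A^*y+S=C,\quad G^\top y=g,\quad S\succeq0. \tag{2}$$

We assume throughout that the $\mathcal A_i$ are linearly independent and that $G$ has full column rank $p\ge1$.

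There are two common ways to bring (1) to standard form. Splitting $z$ into two nonnegative vectors raises the order to $n+2p$ and leaves the dual without interior points, so solvers stabilize it by heuristics [9]. Placing $z$ in a quadratic cone with a free bound [1] has the same defect. Eliminating $z$, as Kobayashi, Nakata and Kojima do [10], keeps the order and the central path but can make the data dense. Liu, Gao and Wang [11] give this dilemma as their reason for keeping $z$ and regularizing the Newton system, following Mészáros [12] and Anjos and Burer [2].

In this paper we ask whether the dilemma is a feature of these particular conversions or of all of them. A *conversion of order $N$* consists of a set

$$\mathcal F=\{Y\in\mathcal S^N_+:\ B_i\bullet Y=\beta_i,\ i=1,\dots,\ell\} \tag{3}$$

and an affine map $\pi$ such that $\pi(\mathcal F)$ is the set of feasible $X$ in (1). Since $z$ is an affine function of $X$, every objective transfers to $\mathcal F$. Problems with several blocks, including scalar ones, are covered by leaving the off-diagonal blocks unconstrained. The *size* of a conversion is the total number of nonzero entries of the $B_i$. The map $\pi$ may be dense and is not counted. We prove three results.

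1. There is always a conversion of order less than $n+\sqrt{2p}+2$ whose size is linear in $n$ and the number of nonzeros of (1). It preserves primal and dual strict feasibility, uniqueness and strict complementarity (Theorem 2.1).
2. There are problems with $O(n)$ nonzeros and $p=\Theta(n)$ for which every conversion of size $O(n)$ has order $n+\Omega(\sqrt p)$ (Theorem 3.1(a)).
3. For these problems, every conversion whose central points satisfy $\lambda_{\max}(XS)\le\Gamma\mu$ for all objectives, with $\Gamma<3/2$, has size $\Omega(n^2)$, whatever its order (Theorem 3.1(b)).

Thus sparsity is compatible with strict feasibility, but in general it is not compatible with following the central path closely.

Finding a sparsest null space basis is NP-hard [3], which bears on elimination but not on conversions with added variables. A conversion is a semidefinite lift in the sense of Gouveia, Parrilo and Thomas [8]. Known lower bounds for lifts concern their order or the orders of their blocks [4, 5, 13]. We know of none that trades the order against the sparsity of the constraints. We borrow the factorization of valid inequalities from [8] and the use of chains of faces from [5, 13]. Error-correcting codes enter much as they do in matrix rigidity [6].

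We close this section with notation. We write $\mathcal S^n$ and $\mathcal S^n_+$ for the symmetric and the positive semidefinite matrices of order $n$. For a subspace $U$, $\mathcal S(U)$ is the space of symmetric matrices with range in $U$, and $A|_U$ is the restriction of the quadratic form $A$ to $U$. The pseudoinverse of $G$ is $G^+$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\mathcal A\|=\max\{\|\mathcal AX\|:\|X\|_F\le1\}$.

## 2. Variable Packing

Splitting loses the dual interior because the new variables can grow while $X$ stays fixed. We prevent this by storing $z$ off the diagonal of a block whose diagonal is tied to $\operatorname{tr}X$.

Let $q$ be the least integer with $q(q-1)/2\ge p$. Then $q<\sqrt{2p}+2$. Select $p$ positions above the diagonal of a $q\times q$ matrix, leaving at most $q-2$ unused. Let $\mathcal E(z)\in\mathcal S^q$ contain $z_j$ in the $j$-th selected position and in its mirror image, with zeros elsewhere. Then

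$$\mathcal E^*\mathcal E(z)=2z,\qquad \mathcal E^*(I)=0,\qquad \|\mathcal E(z)\|_F=\sqrt2\,\|z\|.$$

**Algorithm 2.1**

*Step 1.* Choose $M\ge3\|G^+\|\max\{\|\mathcal A\|,\|b\|\}$.

*Step 2.* Introduce $W\in\mathcal S^q_+$ and substitute $z=\frac12\mathcal E^*(W)$ in (1).

*Step 3.* Add the equation $W_{11}-M\operatorname{tr}X=M$, the equations $W_{ii}=W_{i+1,i+1}$ for $i<q$, and $W_{ij}=0$ at the unused positions.

With the abbreviations $z=\frac12\mathcal E^*(W)$ and $t=M(1+\operatorname{tr}X)$, the result is the standard form problem

$$\min\ C\bullet X+g^\top z\quad\text{s.t.}\quad \mathcal AX+Gz=b,\quad W=tI+\mathcal E(z),\quad X,W\succeq0. \tag{4}$$

Let $(S',R)$ be its dual slack. The multipliers of the equations of Step 3 are determined by $R$, and that of the first is $-\operatorname{tr}R$. The dual is therefore

$$\begin{array}{ll}\max& b^\top y-M\operatorname{tr}R\\ \text{s.t.}&\mathcal A^*y+S'+M(\operatorname{tr}R)I=C,\\ &G^\top y+\mathcal E^*(R)=g,\qquad S',R\succeq0.\end{array} \tag{5}$$

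The next lemma shows that the new block is redundant in the primal and acts as an exact penalty in the dual.

**Lemma 2.1.** *(a) If $(X,z)$ is feasible for (1), then $tI+\mathcal E(z)\succeq\frac t2I$.*

*(b) If $(y,S',R)$ is feasible for (5), put $\hat y=y+(G^+)^\top\mathcal E^*(R)$ and $\hat S=C-\mathcal A^*\hat y$. Then $(\hat y,\hat S)$ is feasible for (2), and*

$$S'\preceq\hat S\preceq S'+\tfrac32M(\operatorname{tr}R)I,\qquad b^\top\hat y\ge b^\top y-\tfrac12M\operatorname{tr}R.$$

*Proof.* (a) We have $z=G^+(b-\mathcal AX)$ and $\|X\|_F\le\operatorname{tr}X$. Hence $\|\mathcal E(z)\|\le\sqrt2\,t/3\le t/2$.

(b) Put $h=\hat y-y$. Then $G^\top h=\mathcal E^*(R)$, so $G^\top\hat y=g$. Since $\|h\|\le\sqrt2\,\|G^+\|\operatorname{tr}R$, both $\|\mathcal A^*h\|$ and $|b^\top h|$ are at most $\frac12M\operatorname{tr}R$. The claims follow from $\hat S=S'+M(\operatorname{tr}R)I-\mathcal A^*h$. □

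**Theorem 2.1.** *Let the $\mathcal A_i$ and $G$ have $s$ nonzero entries in total.*

*(a) Problem (4) has order $n+q$, size at most $2s+n+4q$, and linearly independent constraints.*

*(b) The map $(X,z)\mapsto(X,tI+\mathcal E(z))$ is a bijection between the feasible sets of (1) and (4). It preserves the objective, and strict feasibility in both directions.*

*(c) Problem (5) is feasible, or strictly feasible, if and only if (2) is. Their optimal values agree. The optimal solutions of (5) are exactly the triples $(y,S,0)$ with $(y,S)$ optimal for (2). In particular, uniqueness and strict complementarity of solutions are preserved.*

*(d) At a central point of (4) and (5) with parameter $\mu$,*

$$\lambda_{\min}(X\hat S)\ge\mu,\qquad X\bullet\hat S\le(n+3q)\mu.$$

*Proof.* (a) Each entry of $G$ becomes two entries, and Step 3 adds at most $(n+1)+2(q-1)+2(q-2)$ more. The equations of Step 3 can be solved for any right-hand side by adjusting the diagonal and unused entries of $W$. Since $\mathcal A$ is onto, the new constraint operator is onto.

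(b) This follows from Lemma 2.1(a).

(c) A feasible $(y,S)$ gives the feasible triple $(y,S,0)$ with the same value. If $S\succ0$, then $(y,S-\epsilon MqI,\epsilon I)$ is strictly feasible for small $\epsilon>0$. Conversely, Lemma 2.1(b) maps a feasible triple to a feasible pair with $\hat S\succeq S'$ and raises the value by at least $\frac12M\operatorname{tr}R$. So the optimal values agree, and $R=0$ at every optimum. Finally, $W+R=W\succ0$ at every optimal pair, so strict complementarity depends only on $X+S$.

(d) At a central point, $S'=\mu X^{-1}$ and $R=\mu W^{-1}$. By Lemma 2.1(a), $\operatorname{tr}R\le2q\mu/t$. Lemma 2.1(b) now gives $\hat S\succeq\mu X^{-1}$ and $X\bullet\hat S\le n\mu+3q\mu M\operatorname{tr}X/t\le(n+3q)\mu$. □

**Remark 2.1.** Since $p\le m\le n(n+1)/2$, we have $q\le n+1$. The order is therefore $O(n)$ however many free variables there are. Part (d) also places the new central path in the wide neighborhood $\lambda_{\min}(X\hat S)\ge\frac17X\bullet\hat S/n$ of the old one. Unlike the constant of a big-$M$ method, $M$ requires no bound on a solution, although it is large when $G$ is ill conditioned. The theorem concerns sparsity of the data and makes no claim about fill in the Schur complement.

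## 3. Lower Bounds

We now show that the order in Theorem 2.1 cannot be improved in general. All the examples have the following form.

**Assumption 3.1.** In (1), $n=2m$, $p<m$, $b=0$ and $\mathcal A_i=e_ie_{m+i}^\top+e_{m+i}e_i^\top$.

Let $\mathcal N=\ker G^\top$ and $k=\dim\mathcal N=m-p$. Let $d$ be the least number of nonzero entries of a nonzero vector in $\mathcal N$. The set of feasible $X$ is the cone

$$K=L\cap\mathcal S^n_+,\qquad L=\{X\in\mathcal S^n:\ \mathcal A^*y\bullet X=0\ \text{for all }y\in\mathcal N\}.$$

It contains $I$. Write $\mathbb R^n=E_1\oplus E_2$, where $E_1$ is spanned by the first $m$ coordinate vectors and $E_2$ by the last $m$. Put $K_U=K\cap\mathcal S(U)$, and call a subspace $U$ *full* if some matrix in $K$ has range exactly $U$.

**Lemma 3.1.** *Let $U$ have codimension $j<d$ in $\mathbb R^n$.*

*(a) For $0\ne y\in\mathcal N$, the form $(\mathcal A^*y)|_U$ has at least $d-j$ positive and $d-j$ negative eigenvalues.*

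*(b) $U$ is full.*

*(c) If $A\in\mathcal S(U)$ is orthogonal to $K_U$, then $A=(\mathcal A^*y)|_U$ for a unique $y\in\mathcal N$.*

*Proof.* The eigenvalues of $\mathcal A^*y$ are the numbers $\pm y_i$, so (a) follows by interlacing. The orthogonal complement of $L\cap\mathcal S(U)$ in $\mathcal S(U)$ consists of the forms $(\mathcal A^*y)|_U$ with $y\in\mathcal N$. If $U$ were not full, separation would give a nonzero positive semidefinite form of this kind, contrary to (a). This proves (b). By (b), $K_U$ spans $L\cap\mathcal S(U)$. This gives existence in (c), and (a) gives uniqueness. □

Suppose that a set $\mathcal G$ of the form (3) contains a positive definite matrix and that $\pi(\mathcal G)=K_U$. For $u\in U$, the affine function $u^\top\pi(Y)u$ has minimum zero on $\mathcal G$. By SDP duality there is $Z(u)\succeq0$ with

$$u^\top\pi(Y)u=Z(u)\bullet Y\qquad(Y\in\mathcal G). \tag{6}$$

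The following lemma adapts the proof of the fundamental theorem of projective geometry.

**Lemma 3.2.** *In this situation, let $\dim U\ge3$ and $\operatorname{codim}U+2<d$. Suppose that*

$$\operatorname{rank}\big(Z(u_1)+Z(u_2)+Z(u_3)\big)\le\dim J \tag{7}$$

*whenever $u_1,u_2,u_3$ lie in a subspace $J\subseteq U$ of dimension one or two. Then there is an injective linear map $P$ on $U$ such that $\pi(Y)|_U=P^\top YP$ for all $Y\in\mathcal G$.*

*Proof.* By (7), $Z(u)=\zeta(u)\zeta(u)^\top$ for $u\ne0$, with $\zeta(u)$ defined up to sign. By (6), $\pi(Y)u=0$ if and only if $Y\zeta(u)=0$.

Let $u_1,u_2,u_3\in U$ be independent and put $\zeta_i=\zeta(u_i)$. The subspace $U\cap\{u_1,u_2\}^\perp$ is full by Lemma 3.1. Hence some $Y\in\mathcal G$ has $Y\zeta_1=Y\zeta_2=0$ and $Y\zeta_3\ne0$. By symmetry, $\zeta_1,\zeta_2,\zeta_3$ are independent.

By (7), $\zeta(u_1+u_2)=a_1\zeta_1+a_2\zeta_2$ for some scalars $a_1,a_2$. Choose $Y$ with $Y\zeta_2=0$ and $Y\zeta_1\ne0$. Applying (6) to $u_1$ and to $u_1+u_2$ gives $a_1^2=1$. Likewise $a_2^2=1$.

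Now take an orthonormal basis $\{u_i\}$ of $U$. Choose the signs of $\zeta_i=\zeta(u_i)$ so that $\zeta(u_1+u_i)=\pm(\zeta_1+\zeta_i)$ for $i>1$. For distinct $i,j>1$, condition (7) puts the nonzero vector $\zeta(u_1+u_i+u_j)$ in each of the planes

$$\operatorname{span}\{\zeta_1+\zeta_i,\zeta_j\},\qquad\operatorname{span}\{\zeta_1+\zeta_j,\zeta_i\},\qquad\operatorname{span}\{\zeta_1,\zeta(u_i+u_j)\}.$$

The first two meet in the line through $\zeta_1+\zeta_i+\zeta_j$. The third then forces $\zeta(u_i+u_j)=\pm(\zeta_i+\zeta_j)$.

Polarizing (6) gives $u_i^\top\pi(Y)u_j=\zeta_i^\top Y\zeta_j$ for all $i,j$. Define $Pu_i=\zeta_i$. This map is injective because $U$ is full. □

Next we show that, in a conversion of nearly minimal order, $X$ is essentially a principal submatrix of $Y$ on a large face.

**Proposition 3.1.** *Let Assumption 3.1 hold, and consider a conversion of order $n+\theta$. Then $\theta\ge0$. If $4\theta+4<d$, there are a subspace $U$ of codimension at most $2\theta$ and matrices $\tilde B_i$ with $\operatorname{rank}\tilde B_i\le\operatorname{rank}B_i$ such that the set*

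$$\mathcal G=\left\{Y=\begin{pmatrix}X&H\\H^\top&\Theta\end{pmatrix}\succeq0:\ \tilde B_i\bullet Y=\beta_i\ \text{for all }i\right\}$$

*has these properties: it contains a positive definite matrix, $\Theta$ has order at most $\theta$, and the block $X\in\mathcal S(U)$ ranges exactly over $K_U$.*

*Proof.* For a subspace $U$, let $\mathcal F_U=\{Y\in\mathcal F:\pi(Y)\in K_U\}$. Let $V(U)$ be the sum of the ranges of its members. By averaging, some $Y^\circ\in\mathcal F_U$ has range $V(U)$. If $Y\in\mathcal F$ has range in $V(U)$, then $Y^\circ+\epsilon(Y^\circ-Y)\in\mathcal F$ for small $\epsilon>0$. Its image under $\pi$ is positive semidefinite, which forces $\pi(Y)\in K_U$. Hence

$$\mathcal F_U=\mathcal F\cap\mathcal S(V(U)). \tag{8}$$

In particular, if $U\subsetneq U'$ and $U'$ is full, then $V(U)\subsetneq V(U')$.

Put $e(U)=\dim V(U)-\dim U$. We claim that

$$e(U)\ge0\qquad\text{if }\ 2\operatorname{codim}U<d. \tag{9}$$

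Every subspace $U_1\oplus U_2$ with $U_i\subseteq E_i$ is full, since its orthogonal projector lies in $K$. The subspace $(U\cap E_1)\oplus(U\cap E_2)$ has codimension at most $2\operatorname{codim}U<d$, so every subspace containing it is full as well. Thus a chain of full subspaces leads from $\{0\}$ to $U$, one dimension at a time. Along this chain $\dim V$ increases strictly, which proves (9). In particular, $0\le e(\mathbb R^n)\le\theta$.

Start with $U=\mathbb R^n$. As long as some $U'\subset U$ of codimension one or two in $U$ has $e(U')<e(U)$, replace $U$ by $U'$. After $\theta+1$ replacements we would have $e(U)<0$ and $\operatorname{codim}U\le2\theta+2$, contrary to (9). So the process stops with $\operatorname{codim}U\le2\theta$ and $0\le e(U)\le\theta$.

By (8), $\mathcal F_U$ is a set of the form (3) in $\mathcal S(V(U))$, with constraint matrices $B_i|_{V(U)}$ and a positive definite point. Choose the $Z(u)$ of (6) in this space. If $u_1,u_2,u_3\in J\subseteq U$ and $\dim J\le2$, then $\sum_iZ(u_i)$ vanishes on $V(U\cap J^\perp)$. Because the process has stopped, this subspace has codimension at most $\dim J$ in $V(U)$. So (7) holds. The dimension conditions of Lemma 3.2 follow from $4\theta+4<d\le n/2$, and the lemma yields $P$.

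Complete $P$ to an isomorphism onto $V(U)$ by adding $e(U)$ columns, and apply the corresponding congruence. Restriction and congruence do not increase the ranks of the constraint matrices. □

The block $H$ has up to $n\theta$ entries, which would seem enough to store all the free variables. The next proof shows that only the entries of $\Theta$ help.

**Proposition 3.2.** *Let Assumption 3.1 hold. Every conversion of order $n+\theta$ with $4\theta+4<d$ satisfies*

$$\sum_i\operatorname{rank}B_i\ \ge\ \frac{4k(d-3\theta)}{\theta^2+\theta+2}.$$

*Proof.* Take $U$, $\mathcal G$ and $\tilde B_i$ from Proposition 3.1, and let $\mathcal B$ be the span of the $\tilde B_i$. Since $\mathcal G$ has a positive definite point, $\mathcal B$ consists exactly of the matrices $B$ for which $B\bullet Y$ is constant on $\mathcal G$. Let $\mathcal B_0\subseteq\mathcal B$ consist of those of the form

$$B=\begin{pmatrix}A&F\\F^\top&0\end{pmatrix}.$$

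Then $f=\dim\mathcal B/\mathcal B_0$ is at most $\theta(\theta+1)/2$.

For $B\in\mathcal B_0$, put $U_B=\{u\in U:F^\top u=0\}$. This subspace has codimension at most $3\theta$ in $\mathbb R^n$. Let $X\in K_{U_B}$, and let $Y\in\mathcal G$ have upper left block $X$. Since $Y\succeq0$, the range of $H$ lies in that of $X$. Hence $F^\top H=0$ and $B\bullet Y=A\bullet X$. So $A\bullet X$ is constant on the cone $K_{U_B}$, and therefore zero. By Lemma 3.1(c), there is a unique $\chi(B)\in\mathcal N$ with

$$A|_{U_B}=(\mathcal A^*\chi(B))|_{U_B}.$$

The map $\chi:\mathcal B_0\to\mathcal N$ has three properties.

First, it is linear. Let $B''=aB+a'B'$. Then $U_B\cap U_{B'}\subseteq U_{B''}$, and the form $\mathcal A^*(\chi(B'')-a\chi(B)-a'\chi(B'))$ vanishes on $U_B\cap U_{B'}$. This subspace has codimension at most $4\theta<d$, so Lemma 3.1(a) gives $\chi(B'')=a\chi(B)+a'\chi(B')$.

Second, it is onto. For $y\in\mathcal N$, the matrix with $A=(\mathcal A^*y)|_U$ and $F=0$ is orthogonal to $\mathcal G$. It therefore lies in $\mathcal B_0$, and $\chi$ maps it to $y$.

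Third, $\chi(B)\ne0$ implies $\operatorname{rank}B\ge2(d-3\theta)$, by Lemma 3.1(a).

It follows that $\mathcal B/\ker\chi$ has dimension $k+f$. Choose $k+f$ of the $\tilde B_i$ that form a basis of this quotient. Any $f+1$ of them have a nontrivial linear combination in $\mathcal B_0$, and this combination is not in $\ker\chi$. So their ranks sum to at least $2(d-3\theta)$. Averaging over all subsets of $f+1$ elements gives

$$\sum_i\operatorname{rank}\tilde B_i\ge\frac{k+f}{f+1}\cdot2(d-3\theta)\ge\frac{4k(d-3\theta)}{\theta^2+\theta+2}.\qquad\square$$

We turn to conversions of arbitrary order. Call a conversion *$\Gamma$-central* if the following holds for $g=0$, every $C$ for which (2) is strictly feasible, and every $\mu>0$. The function $C\bullet\pi(Y)-\mu\log\det Y$ has a minimizer $Y$ among the positive definite points of $\mathcal F$, and

$$\lambda_{\max}(\pi(Y)S)\le\Gamma\mu$$

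for some $(y,S)$ feasible for (2). Under Assumption 3.1, elimination is $1$-central, and Algorithm 2.1 is $(1+3q)$-central by Theorem 2.1(d). The usual neighborhood $\|X^{1/2}SX^{1/2}-\mu I\|_F\le\vartheta\mu$ implies the inequality with $\Gamma=1+\vartheta$.

**Proposition 3.3.** *Let Assumption 3.1 hold and $d\ge3$. Every $\Gamma$-central conversion with $\Gamma<3/2$ satisfies $\sum_i\operatorname{rank}B_i\ge2kd$.*

*Proof.* Let $\pi_0$ be the linear part of $\pi$, and let $K'=\{D\succeq0:B_i\bullet D=0\text{ for all }i\}$ be the recession cone of $\mathcal F$.

The minimizer exists for $C=I$. Hence $\mathcal F$ has a positive definite point, and $\operatorname{tr}\pi_0(D)>0$ for every nonzero $D\in K'$. Consequently, bounded sets have bounded preimages in $\mathcal F$. Moreover $\pi_0(K')=K$. The inclusion in $K$ is clear. For the converse, let $Q\in K$ and choose $Y_t\in\mathcal F$ with $\pi(Y_t)=tQ$. The matrices $Y_t/t$ stay bounded as $t\to\infty$, since otherwise a limit of $Y_t/\|Y_t\|$ would be a nonzero element of $K'\cap\ker\pi_0$. Any limit point of $Y_t/t$ lies in $K'$ and is mapped to $Q$.

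*Step 1: comparison of the barriers.* For positive definite $X\in K$, put

$$\psi(X)=\max\{\log\det Y:\ Y\in\mathcal F,\ \pi(Y)=X\}.$$

The fibers are compact, and $\pi$ maps the relative interior of $\mathcal F$ onto that of $K$. So $\psi$ is finite and concave.

Let $C\in L$ be a supergradient of $\psi$ at $X$, and let $Y$ attain $\psi(X)$. Then $Y$ is the unique minimizer of $C\bullet\pi(\cdot)-\log\det(\cdot)$ on $\mathcal F$. If $0\ne Q\in K$ and $Q=\pi_0(D)$ with $D\in K'$, stationarity gives $C\bullet Q=Y^{-1}\bullet D>0$. Thus $C$ is interior to the dual cone $K^*=\mathcal S^n_++\mathcal A^*\mathcal N$, so (2) is strictly feasible for $C$. Centrality with $\mu=1$ gives

$$C\bullet Q=S\bullet Q\le\Gamma X^{-1}\bullet Q.$$

Integrating along the ray, we conclude that for every $Q\in K$,

$$t\mapsto\psi(X+tQ)-\Gamma\log\det(X+tQ)\quad\text{is nonincreasing on }[0,\infty). \tag{10}$$

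*Step 2: behavior at the boundary.* Choose $Z(u)$ as in (6) with $U=\mathbb R^n$. Let $J$ have dimension $j\in\{1,2\}$, let $u_1,u_2,u_3\in J$, and put $Z=\sum_iZ(u_i)$. By Lemma 3.1, some $X_0\in K$ has range $J^\perp$. Applying (10) with $Q=I$ gives

$$\psi(X_0+\epsilon I)\ge\Gamma j\log\epsilon-O(1)\qquad(\epsilon\downarrow0).$$

The preimages $Y$ of $X_0+\epsilon I$ are bounded and satisfy $Z\bullet Y=O(\epsilon)$. Hadamard's inequality in an eigenbasis of $Z$ gives $\det Y=O(\epsilon^{\operatorname{rank}Z})$. Therefore $\operatorname{rank}Z\le\Gamma j<j+1$, which is (7). By Lemma 3.2, $\pi(Y)=P^\top YP$ on $\mathcal F$, and hence $\pi_0(D)=P^\top DP$ on $K'$.

*Step 3: behavior at infinity.* Let $D\in K'$ and suppose that $P^\top DP$ has rank $j\le2$. For a positive definite $Y\in\mathcal F$, (10) gives

$$\log\det(Y+tD)\le\Gamma j\log t+O(1)\qquad(t\to\infty).$$

So $\operatorname{rank}D\le j$, and $P^\top$ is injective on the range of $D$.

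Call $v$ *isotropic* if $vv^\top\in K$. For such $v$ we have just shown that there is $\tilde v$ with $\tilde v\tilde v^\top\in K'$ and $P^\top\tilde v=v$. Suppose that $v_1,v_2$ and $v_3=a_1v_1+a_2v_2$ are isotropic. Taking $D=\sum_i\tilde v_i\tilde v_i^\top$ shows that $\tilde v_3=a_1\tilde v_1+a_2\tilde v_2$.

All vectors of $E_1$ and $E_2$ are isotropic, and every vector is a sum of one from each. Hence there is a matrix $T$ with $\tilde v=Tv$ for all isotropic $v$, and $P^\top T=I$.

*Step 4: counting.* The matrices $vv^\top$ with $v$ isotropic span $L$. Indeed, $E_1$ and $E_2$ give the two diagonal blocks. The vectors $e_i+e_{m+j}$ with $i\ne j$ give the entries of the off-diagonal block outside its diagonal. The vectors $(w,\mathbf 1)$ with $w\in\mathcal N^\perp$ give its admissible diagonals.

Since $B_i\bullet Tvv^\top T^\top=0$ for isotropic $v$, each $T^\top B_iT$ lies in $L^\perp=\mathcal A^*\mathcal N$. For $y\in\mathcal N$, the matrix $P(\mathcal A^*y)P^\top$ is orthogonal to $\mathcal F$, so it lies in the span of the $B_i$. As $P^\top T=I$, the matrices $T^\top B_iT$ span $\mathcal A^*\mathcal N$. At least $k$ of them are therefore nonzero, and each of these has rank at least $2d$. □

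It remains to choose $G$ sparse with $k$ and $d$ large.

**Lemma 3.3** ([7], Chapter 2)**.** *There is $\eta>0$ with the following property. For every sufficiently large multiple $m$ of $6$, there is an $(m/2)\times m$ zero-one matrix with six ones in each row, such that every nonzero vector in its null space over $\mathrm{GF}(2)$ has at least $\eta m$ nonzero entries.*

We can now prove the main lower bounds.

**Theorem 3.1.** *For every sufficiently large multiple $n$ of $12$, there is a strictly feasible problem (1) with $n/12\le p\le n/4$ and at most $5n/2$ nonzeros in $(\mathcal A,G)$ for which the following statements hold.*

*(a) Every conversion of order $n+\theta$ with $\theta+1<\eta n/8$ has size at least*

$$\frac{\eta\,n^2}{16(\theta+1)^2}.$$

*Consequently, for each fixed $\kappa\ge7$, the least order of a conversion of size at most $\kappa n$ is $n+\Theta(\sqrt p)$.*

*(b) Every $\Gamma$-central conversion with $\Gamma<3/2$, of any order, has size at least $\eta n^2/4$.*

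*Proof.* Take the form in Assumption 3.1 with $m=n/2$. Let $G^\top$ consist of a maximal set of rows of the matrix in Lemma 3.3 that is independent over $\mathbb R$.

Columns of that matrix which are dependent over $\mathbb R$ satisfy an integer relation with coprime coefficients. This relation remains nonzero modulo $2$, so $d\ge\eta n/2$. Also $p\le m/2$, so $k\ge n/4$. Since $d>1$, every column of $G^\top$ is nonzero, which gives $p\ge m/6$. The number of nonzeros is $2m+6p\le5n/2$.

The rank of a matrix is at most its number of nonzero entries. In (a) we have $4\theta+4<d$, so $d-3\theta>d/4$. Since $\theta^2+\theta+2\le2(\theta+1)^2$, Proposition 3.2 gives size at least $kd/(2(\theta+1)^2)$, which implies the stated bound. Size at most $\kappa n$ therefore requires

$$\theta+1\ge\min\left\{\eta n/8,\ \sqrt{\eta n/(16\kappa)}\right\}.$$

On the other hand, Theorem 2.1 gives order $n+q$ and size at most $6n+4q\le7n$ for large $n$. This proves (a). Part (b) follows from Proposition 3.3. □

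**Remark 3.1.** Elimination has size $O(n^2)$ on these problems. It is thus optimal up to a constant factor, both among conversions of order $n+O(1)$ and among $\Gamma$-central conversions with $\Gamma<3/2$.

Part (a) persists, with other constants, if we add the constraint $\operatorname{tr}X=1$. Homogenizing a conversion of that compact set gives a conversion of $K$, with order larger by one and size at most doubled. The proof of part (b), however, uses the unboundedness of $K$ and compares the two paths at the same value of $\mu$.

Both bounds concern semidefinite blocks only. If a quadratic cone is allowed, the single constraint $\|z\|\le t$ can replace the block $W$. We have not determined the best order for $p\gg n$, or the best size for $3/2\le\Gamma<1+3q$.
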